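# Legendre–Clebsch brackets and the exact cost of finitely many switchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a smooth control-affine Mayer problem with a finite control set, let $V$ be the relaxed value and $V_N$ the best value attainable with at most $N$ switchings. We prove that $N^2(V_N-V)$ converges, and we compute the limit from the Legendre–Clebsch brackets of step 3. When the limit is positive we also find the asymptotic distribution of the switching times. There are two hypotheses on the relaxed minimizers: the controlled fields tangent to the maximizing face commute, which is automatic for scalar controls, and the multiplier is normal and unique, which is automatic for a free end-point. No regularity, uniqueness or second order sufficient condition is required. For non-commuting fields we determine the limit when the end-point is free and the minimizer is unique, continuous, interior to a fixed maximizing face, and of quadratic growth. In that case the Goh brackets act as new controls, and the limit is in general not a function of the brackets along the extremal.

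## 1. Introduction

Consider the problem
$$\min\Psi(x(T)),\qquad \dot x=f(x)+\sum_{i=1}^m g_i(x)u^i,\qquad x(0)=\hat x,\quad x(T)\in\mathfrak T,$$
where $u$ ranges in a **finite** set $U$. Angrisani and Rampazzo [2] studied Goh and Legendre–Clebsch conditions for control sets of this kind, assembling the bracket-generating variations from finitely many jumps. They start from a minimizer with values in $U$. However, when the Hamiltonian has several maximizers on a time interval, such a minimizer often does not exist. The optimal control is then *relaxed*: it ranges in $\operatorname{co}U$, possibly on its boundary, and has to be imitated by switching. How much is lost if only $N$ switchings are allowed, and where should they be placed?

The answer is given by the brackets of step 3, of which necessary conditions provide only the sign. For $U=\{0,1\}$ and a free end-point, with smooth data and bounded trajectories, we prove without any further hypothesis that
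$$\lim_{N\to\infty}N^2(V_N-V)=\frac16\min_{\bar u}\left(\int_0^T\Big(\bar u^2(1-\bar u)^2\;p\cdot[g,[f,g]](\bar x)\Big)^{1/3}dt\right)^3.\tag{1.1}$$
Here $\bar u$ ranges over the relaxed minimizers, and $\bar x,p$ are the corresponding trajectory and adjoint map. The minimizers may be merely measurable, may chatter, and may form a continuum.

Theorem 2.3 gives the corresponding law for any finite $U\subset\mathbb R^m$, with a target, under the two hypotheses stated in the abstract. Without commutativity, fast switching produces a drift of size $1/N$ along the brackets $[g_i,g_j]$. The Goh condition cancels the first order effect of this drift, but its second order effect has exactly the size $N^{-2}$. Theorem 2.6 computes the resulting limit, under the more restrictive assumptions listed there.

Earlier work on this approximation mostly gives bounds. Sum-up rounding yields first order errors [11]. Higher order estimates for piecewise constant controls are found in [8, 13], and rates for total variation regularization in [4]. One-sided coefficients for two-mode positive linear systems appear in [9], and asymptotically optimal sampling grids near a smooth optimal control in [14]. The closest exact results are those of Müller [10] and Alberti and Müller [1]. They correspond, in a diffuse interface form, to the model $\dot x=\pm1$ with cost $\int a(t)x^2dt$, and the cube root law for that model is theirs. There the cost is itself a positive quadratic form. The main difficulty here is to obtain a sharp lower bound with no coercivity at all. We do so by smoothing the control with the heat equation, along which the cost is dissipated at a rate given by the Legendre–Clebsch form.

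Section 2 contains the statements and an example. Section 3 constructs the variations, and Section 4 collects essentially classical estimates on flows. The two theorems are proved in Sections 5 and 6.

### 1.1. Remarks on the notation

**Vector fields.** We set $[X,Y]=DY\cdot X-DX\cdot Y$, $g_a=\sum_i a^ig_i$ and $f_u=f+g_u$. The flow of $X$ is $e^{tX}$, and $XW=DW\cdot X$ for a function $W$.

**Faces.** We write $k=\#U$ and $P=\operatorname{co}U$. A face $F$ of $P$, possibly $P$ itself, has direction space $\mathcal T_F$. It is *commutative* if $[g_a,g_b]\equiv0$ for all $a,b\in\mathcal T_F$. Vertices and edges are always commutative. The face containing $c$ in its relative interior is $F_c$, and $\mathcal T_c=\mathcal T_{F_c}$.

**Convergence.** For controls, $\rightharpoonup$ denotes weak* convergence. It implies uniform convergence of the trajectories and of the solutions of the variational and adjoint equations. The mean of a periodic function is $\langle\cdot\rangle$. The constant $C$ may change from line to line.

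## 2. The main results

We consider the problem of the Introduction, where:

- $f,g_i,\Psi$ and $\varphi:\mathbb R^n\to\mathbb R^d$ are smooth, and $\mathfrak T=\{\varphi=0\}$. The case $d=0$ is that of a free end-point.
- A *relaxed control* is a measurable map $u:[0,T]\to P$. All the corresponding trajectories $x_u$ are assumed to stay in one compact set.
- We write $E(u)=x_u(T)$ and $J(u)=\Psi(E(u))$. A control is *feasible* if $\varphi(E(u))=0$, and we assume that a feasible relaxed control exists.
- $V$ is the minimum of $J$ over feasible relaxed controls. $V_N$ is its infimum over feasible step maps $u:[0,T]\to U$ with at most $N$ switchings, placed at arbitrary times.

Let $\bar u$ be a relaxed minimizer, with trajectory $\bar x$. A *multiplier* is a vector $\lambda\in\mathbb R^d$ such that the solution of
$$\dot p=-p\cdot Df_{\bar u}(\bar x),\qquad p(T)=-D(\Psi+\lambda\cdot\varphi)(\bar x(T))$$
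satisfies, for a.e. $t$,
$$\bar u(t)\in F(t):=\operatorname*{argmax}_{u\in P}\ p(t)\cdot f_u(\bar x(t)).$$
Our hypotheses are the following.

**(M)** There is exactly one multiplier.

**(C)** For a.e. $t$ such that $\bar u(t)\notin U$, the face $F(t)$ is commutative.

By the Maximum Principle, (M) holds if $d=0$. Hypothesis (C) holds if $m=1$, or if the $g_i$ commute, as for $\dot x=f(x)+Bu$. For arbitrary fields, it holds if at almost every time at most two points of $U$ maximize the Hamiltonian.

**Definition 2.1 (Loops).** Let $c\in P$. A *$c$-path* is a continuous piecewise affine map $\Gamma$ with values in $\mathcal T_c$ such that $c+\dot\Gamma\in U$. A *$c$-loop* is a periodic $c$-path. Its number of corners per unit time is denoted by $\nu(\Gamma)$.

**Definition 2.2 (Switching coefficient).** Set
$$Q_t(y)=p(t)\cdot[g_y,[f_{\bar u(t)},g_y]](\bar x(t)),\qquad \mathcal L_t(y,v)=\tfrac12Q_t(y)+\tfrac13\,p(t)\cdot[g_y,[g_v,g_y]](\bar x(t)).$$
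For a $\bar u(t)$-loop let $e_t(\Gamma)=\langle\mathcal L_t(\Gamma,\dot\Gamma)\rangle$. Define $\kappa(t)=0$ if $\bar u(t)\in U$, and otherwise
$$\kappa(t)=\inf_\Gamma\ \nu(\Gamma)^2\,e_t(\Gamma).$$

On a commutative face the second term of $\mathcal L_t$ vanishes. The product $\nu^2e_t$ is invariant under the rescaling $\Gamma\mapsto\varepsilon\Gamma(\cdot/\varepsilon)$.

**Theorem 2.3 (The cost of $N$ switchings).** *Assume that every relaxed minimizer satisfies* (M) *and* (C). *Then, for each of them, $\kappa$ is measurable, essentially bounded and a.e. non-negative. Setting $K(\bar u)=\int_0^T\kappa^{1/3}dt$, the following properties hold.*

**i)** (Exact gap) *$K$ attains its minimum $K_*$ on the set of relaxed minimizers, and*
$$\lim_{N\to\infty}N^2(V_N-V)=K_*^3.$$

**ii)** (Selection) *Let $u_N$ be feasible $U$-valued controls with at most $N$ switchings and $J(u_N)=V_N+o(N^{-2})$. If $u_N\rightharpoonup\bar u$ along a subsequence, then $\bar u$ is a relaxed minimizer and $K(\bar u)=K_*$.*

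**iii)** (Switching times) *If moreover $K_*>0$, then along this subsequence*
$$\frac1N\sum_{t\ \text{switching time of }u_N}\delta_t\ \longrightarrow\ \frac{\kappa(t)^{1/3}}{K_*}\,dt\qquad\text{weakly}.$$

**Remark 2.4.** Suppose that $F(t)$ is an edge, and write $\bar u(t)=(1-\theta)u_-+\theta u_+$, with $0\le\theta\le1$ and $u_\pm$ consecutive points of $U$ on that edge. Lemma 3.1 gives
$$\kappa(t)=\tfrac16\,\theta^2(1-\theta)^2\;p(t)\cdot\big[f_{u_+}-f_{u_-},[f_{u_-},f_{u_+}]\big](\bar x(t)).$$
In particular (1.1) holds. If instead of limiting the switchings one charges $\varepsilon$ for each, then i) gives
$$\min_N\,(V_N+\varepsilon N)=V+3\cdot2^{-2/3}K_*\,\varepsilon^{2/3}+o(\varepsilon^{2/3}).$$

**Remark 2.5.** With our conventions the Legendre–Clebsch condition reads $Q_t\ge0$, as the example $\dot x_1=u$, $\dot x_2=x_1^2$, $\Psi=x_2$ shows. The opposite sign is printed in [2]. We prove the inequality in the form in which we need it.

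We now drop (C). Let $d=0$, let $F(t)=F$ for all $t\in[0,T]$, and put $\mathcal T=\mathcal T_F$. Define vector fields $X_t^\xi$, linear in $\xi\in\mathcal T\times\Lambda^2\mathcal T$, by
$$X_t^{(a,\;a'\wedge a'')}=[g_a,f_{\bar u(t)}]+[g_{a'},g_{a''}].$$
For an integrable map $\xi(\cdot)$ and $b\in\mathcal T$, let $\Omega(\xi,b)$ be the coefficient of $\varepsilon^2$ in $\Psi(e^{\varepsilon g_b}z_\varepsilon(T))$, where
$$\dot z_\varepsilon=f_{\bar u(t)}(z_\varepsilon)+\varepsilon X_t^{\xi(t)}(z_\varepsilon),\qquad z_\varepsilon(0)=\hat x.$$
Thus $\Omega$ is a second variation in which the Goh brackets are additional control directions. Finally, let $\mathcal C_t$ be the closure of the set of triples
$$\Big(\big\langle(\Gamma,\tfrac12\Gamma\wedge\dot\Gamma)\big\rangle,\ \nu,\ e_t(\Gamma)\Big),\qquad \Gamma\text{ a }\bar u(t)\text{-loop},\quad\nu\ge\nu(\Gamma).$$

**Theorem 2.6 (Non-commuting fields).** *Let $d=0$. Assume that the relaxed minimizer $\bar u$ is unique and continuous, that $F(t)=F$ on $[0,T]$, and that $\bar u$ ranges in the relative interior of $F$. Assume also that, for some $c_0>0$,*
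$$J(u)-V\ge c_0\big(\|y\|_{L^2}^2+|y(T)|^2\big),\qquad y(t)=\int_0^t(u-\bar u),\tag{2.1}$$
*for all $F$-valued $u$ with $\|y\|_\infty$ small. Then*
$$\lim_{N\to\infty}N^2(V_N-V)=\min\Big\{\Omega(\xi,b)+\int_0^Te\,dt\Big\}.\tag{2.2}$$
*The minimum is over $b\in\mathcal T$ and integrable $(\xi,\nu,e)$ such that $(\xi,\nu,e)(t)\in\mathcal C_t$ a.e. and $\int_0^T\nu\,dt\le1$.*

The right-hand side of (2.1) is the usual order of growth for singular extremals [3, 5]. A cubic term like the one in $\mathcal L_t$ occurs in the conditions of Dmitruk and Milyutin for a Pontryagin minimum [5].

### 2.1. A worked example

Identify $\mathbb R^2$ with $\mathbb C$, and let $U$ be the set of cube roots of unity. For $0\le\gamma<2$ consider, on $[0,1]$ and with zero initial data,
$$\dot y=u,\qquad \dot x_3=\tfrac12\,y\wedge u,\qquad\dot x_4=\tfrac12|y|^2,\qquad\Psi=x_4+|y|^2-\gamma x_3^2.$$
Since $J\ge\frac12(1-\frac\gamma2)\int|y|^2+|y(1)|^2$, the assumptions of Theorem 2.6 hold with $\bar u=0$ and $V=0$. We claim that
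$$\lim_{N\to\infty} N^2V_N=\frac{4-\gamma}{48}.$$

For $u\in U$ we have $|y|^2=(y\cdot u)^2+(y\wedge u)^2$. Because $u^3=1$, we also have
$$\frac{d}{dt}\,\tfrac13\operatorname{Re}y^3=(y\cdot u)^2-(y\wedge u)^2.$$
Using Jensen's inequality and $|y(1)|\le1$, we get
$$J\ge\tfrac12\int(y\cdot u)^2+\tfrac12\big(1-\tfrac\gamma2\big)\int(y\wedge u)^2+|y(1)|^2\ge\big(1-\tfrac\gamma4\big)\int(y\cdot u)^2.$$
On a constant arc of length $l$ the function $y\cdot u$ has slope 1, so this arc contributes at least $l^3/12$ to the last integral. Hence $V_N\ge(4-\gamma)/(48(N+1)^2)$.

Conversely, let $y$ turn repeatedly around an equilateral triangle of side $(1+o(1))/N$ centred at the origin, with boundedly many extra arcs to start and end at $0$. Then $N^2J\to\frac1{12}-\frac\gamma{48}$, which proves the claim.

The vector fields, the minimizer and $p=(0,0,0,-1)$ do not depend on $\gamma$. Therefore, once (C) is dropped, no formula involving only the brackets along the extremal can give the limit.

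## 3. Variations

### 3.1. Loops

Loops play the role of the primitives of the variation builders of [2]. We shall repeatedly use the following *connection property*:

> Every $a\in\mathcal T_c$ is the displacement of a $c$-path with at most $k$ pieces and duration at most $C|a|$.

Indeed $c+a/\tau\in F_c$ for $\tau=C|a|$. The constant is locally uniform as $c$ varies in the relative interior of a face.

By repeating a loop many times and connecting it to the origin, we may assume $\Gamma(0)=0$, with arbitrarily small changes in $\nu(\Gamma)$ and in all averages. In the same way a $c$-loop yields a $c'$-loop with almost the same data, for $c'\in F_c$ close to $c$. So, on the relative interior of each face, the infimum in Definition 2.2 is upper semicontinuous in $c$ and in the coefficients of $\mathcal L_t$. It follows that $\kappa$ is measurable. Loops of period 1 through the origin with at most $k$ pieces show that $\kappa$ is bounded above.

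For a quadratic form $Q\ge0$ on $\mathcal T_c$, write $\kappa(c,Q)=\inf_\Gamma\nu(\Gamma)^2\langle\frac12Q(\Gamma)\rangle$.

**Lemma 3.1.** *Let $F_c$ be an edge and $c=(1-\theta)u_-+\theta u_+$, where $0<\theta<1$ and $u_\pm$ are consecutive points of $U\cap F_c$. Then $\kappa(c,Q)=\frac16\theta^2(1-\theta)^2Q(u_+-u_-)$.*

*Proof.* Write $\Gamma=s\,(u_+-u_-)$, so that $\dot s\ge1-\theta$ or $\dot s\le-\theta$. Let $h>0$. The integral of $h^2-s^2$ is at most $4h^3/(3(1-\theta))$ on an increasing run, and at most $4h^3/(3\theta)$ on a decreasing one. There are at most $\nu/2$ runs of each kind per unit time. Therefore
$$\langle s^2\rangle\ge h^2-\frac{2\nu h^3}{3\theta(1-\theta)}.$$
The choice $h=\theta(1-\theta)/\nu$ gives $\nu^2\langle s^2\rangle\ge\theta^2(1-\theta)^2/3$. The centred sawtooth built from $u_\pm$ gives equality. ∎

The next lemma extends the inequality defining $\kappa(c,Q)$ to families of long open paths.

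**Lemma 3.2.** *Given $c$, $Q\ge0$ and $M$, there is $C$ with the following property. Let $0<\beta<1/C$, $R\ge\beta^{-4}$ and $\nu,e\le M$. Let $Y_1,\dots,Y_r$ be $c$-paths on $[0,R]$ with at most $\nu rR$ corners in total, such that*
$$\sum_j\int_0^R\tfrac12Q(Y_j)\le e\,rR,\qquad\Big|\sum_j\big(Y_j(R)-Y_j(0)\big)\Big|\le\beta rR.$$
*Then $\kappa(c,Q)\le(\nu+C\beta)^2(e+C\beta)$.*

*Proof.* Call $\int\frac12Q$ the energy. Discard the paths of energy larger than $R/\beta$; there are at most $M\beta r$ of them. Each remaining path has a time in $[0,\beta R]$ and a time in $[R-\beta R,R]$ at which $\frac12Q(Y_j)\le\beta^{-2}$. Keep only the part between these times.

The ends of the kept parts are within distance $C/\beta$ of $\ker Q$. Connect them to $\ker Q$. Each connection has at most $k$ pieces, duration at most $C/\beta$, and energy at most $C\beta^{-3}\le C\beta R$. Translations along $\ker Q$ preserve the energy, so all these paths can be concatenated into a single path starting at $0$.

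Its end-point lies in $\ker Q$. Its norm is at most $C\beta rR$, because the parts removed or added have total duration at most $C\beta rR$. Return to $0$ through points of $\ker Q$, in steps of length at most 1. Each step has bounded duration, energy and number of corners.

The resulting loop has period at least $(1-C\beta)rR$. In one period it has at most $(\nu+C\beta)rR$ corners and energy at most $(e+C\beta)rR$. ∎

### 3.2. Restoring the end-point constraint

Fix a relaxed minimizer $\bar u$ satisfying (M), and set
$$\mathcal J(u)=(\Psi+\lambda\cdot\varphi)(E(u)).$$
Let $p_u$ be the adjoint map along $x_u$ with $p_u(T)=-D(\Psi+\lambda\cdot\varphi)(E(u))$. Then
$$D\mathcal J(u)\,v=-\int_0^Tp_u\cdot g_v(x_u)\,dt.\tag{3.1}$$

**Lemma 3.3.** *Let $w_N\rightharpoonup\bar u$ be relaxed controls, and let $\eta>0$. Along a subsequence there are feasible relaxed controls $w_N'$ with*
$$V\le J(w_N')\le\mathcal J(w_N)+\eta\,|\varphi(E(w_N))|.$$
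*If the $w_N$ are $U$-valued step maps, so are the $w'_N$, with a bounded number of additional switchings.*

*Proof.* We may assume $d\ge1$. Write $w_N=\sum_{v\in U}\theta_v^Nv$ with measurable convex weights, equal to $0$ or $1$ in the $U$-valued case. Pass to a subsequence with $\theta^N_v\rightharpoonup\theta_v$. Let $\Phi(t)$ be the transition matrix from $t$ to $T$ along $\bar x$. Let $\mathcal K\subset\mathbb R\times\mathbb R^d$ be the convex cone generated by $(1,0)$ and by the vectors
$$D(\Psi+\lambda\cdot\varphi,\ \varphi)(\bar x(T))\,\Phi(t)\,g_{v-v'}(\bar x(t)),\qquad v,v'\in U,\quad t\in\operatorname{supp}(\theta_{v'}dt).\tag{3.2}$$
The covector $(1,\mu)$ is non-negative on $\mathcal K$ exactly when $\lambda+\mu$ is a multiplier. By (M), the dual cone of $\mathcal K$ is the ray through $(1,0)$. Hence $\mathcal K$ contains $(\eta',\pm\mathbf e_i)$ for every $\eta'>0$.

Fix $\eta'$, and choose finitely many vectors $k_j$ of the form (3.2), with data $(t_j,v_j,v_j')$, which together with $(1,0)$ generate these $2d$ vectors. We obtain a continuous, positively homogeneous map $\zeta\mapsto s(\zeta)\ge0$ on $\mathbb R^d$ such that $\sum_js_j(\zeta)k_j$ has second component $\zeta$ and first component at most $\sqrt d\,\eta'|\zeta|$.

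Take disjoint short intervals $I_j$ close to $t_j$ with $\int_{I_j}\theta_{v'_j}>0$. Define $w_N^\zeta$ by moving the weight of $v_j'$ to $v_j$ on an initial subinterval of $I_j$ over which $\theta^N_{v'_j}$ has integral $s_j(\zeta)$. For small $\zeta$ and large $N$ this is possible and is continuous in $\zeta$ in the $L^1$ norm. It adds at most two switchings for each $j$. If the $I_j$ lie close enough to the $t_j$, the pair $(\mathcal J,\varphi\circ E)$ changes by $\sum_js_j(\zeta)k_j$, up to an error of at most $\min(\eta',\frac12)|\zeta|$.

Thus $\zeta\mapsto\zeta-\varphi(E(w_N^\zeta))$ maps the ball of radius $2|\varphi(E(w_N))|$ into itself. A Brouwer fixed point gives a feasible control, which satisfies the required inequality if $\eta'$ is small. ∎

## 4. Approximation of solutions

All estimates below are uniform near the compact set containing the trajectories. We begin with Goh's transformation [7].

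**Lemma 4.1.** *Let $u,w$ be relaxed controls, let $v=u-w$, and suppose that $y(t)=\int_0^tv$ is small. If $x=e^{g_y}z$ is a trajectory of $u$, then*
$$\dot z=\Big(f_w+\big[g_y,f_w+\tfrac12g_v\big]+\big[g_y,[g_y,\tfrac12f_w+\tfrac13g_v]\big]\Big)(z)+O(|y|^3).$$

*Proof.* The pull-back of a field $X$ by $e^{sg_y}$ is
$$A_sX=X+s[g_y,X]+\tfrac{s^2}2[g_y,[g_y,X]]+O(|y|^3).$$
Differentiating $x=e^{g_y}z$ gives $\dot z=A_1(f_w+g_v)-\int_0^1A_sg_v\,ds$. ∎

**Corollary 4.2.** *Let $F_c$ be commutative, and let $\Gamma$ be a $c$-loop of period $R$ with $\Gamma(0)=0$ and $\langle\Gamma\rangle=0$. The flow of the control $c+\dot\Gamma(t/\varepsilon)$ over $[0,\varepsilon R]$ is $e^{\varepsilon Rf_c}+\varepsilon^3RZ+O(\varepsilon^4)$, where*
$$Z=\frac1R\int_0^R\Big(s\,[f_c,[g_{\Gamma(s)},f_c]]+\tfrac12[g_{\Gamma(s)},[g_{\Gamma(s)},f_c]]\Big)ds.$$

*Proof.* Apply Lemma 4.1 with $w=c$ and $y=\varepsilon\Gamma(t/\varepsilon)$, and pull back by $e^{tf_c}$. The resulting field is
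$$[g_y,f_c]+t[f_c,[g_y,f_c]]+\tfrac12[g_y,[g_y,f_c]]+O(\varepsilon^3).$$
It has size $O(\varepsilon)$, so its flow is the identity plus its integral, up to $O(\varepsilon^4)$. The first term has integral zero. ∎

The reduction of words in the next lemma goes back to Stoll's work on nilpotent groups of step 2 [12].

**Lemma 4.3.** *Let $w=\sum_{i=0}^k\theta_i(t)c_i$ on an interval of length $\ell\le1$, with $c_i\in P$ and measurable convex weights $\theta_i$. There is a step control with at most $(k+1)^2$ pieces which spends the time $\int\theta_i$ at the letter $c_i$, and whose flow over the interval differs from that of $w$ by at most*
$$C\Big(\ell^2\int(1-\theta_0)+\ell^4\Big).$$

*Proof.* We match the numbers $m_i=\int\theta_i$ and $A_{ij}=\iint_{s<t}\theta_i(s)\theta_j(t)$. Note that $A_{ij}+A_{ji}=m_im_j$.

Suppose first that $w$ is a finite word in the letters $c_i$, and fix $i$. The $k+1$ numbers $m_i$ and $A_{ij}$, $j\ne i$, are linear in the durations of the occurrences of $c_i$. The numbers not involving $i$ do not depend on these durations. By Carathéodory's theorem for cones, we can preserve all of them while keeping at most $k+1$ occurrences of $c_i$. Do this for each letter in turn. General weights are weak limits of words, and words of bounded length form a compact set, so the same conclusion holds for them.

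Now expand both flows in iterated integrals up to order three, with remainder $O(\ell^4)$. The terms of orders one and two agree, and so does the term indexed by $000$. Every other iterated integral of order three is at most $\ell^2\int(1-\theta_0)$. ∎

**Lemma 4.4.** *Let $0=t_0<\dots<t_r=T$. Let $d_i$ be the flow of $u'$ over $[t_{i-1},t_i]$ minus that of $u$, and let $\Delta=\sum_i\sup|d_i|$ be small. Then $|E(u')-E(u)|\le C\Delta$ and*
$$\mathcal J(u')-\mathcal J(u)=-\sum_ip_u(t_i)\cdot d_i(x_{u'}(t_{i-1}))+O(\Delta^2).$$

*Proof.* Telescope along the controls equal to $u'$ before $t_i$ and to $u$ after $t_i$. This first gives $|x_{u'}(t_i)-x_u(t_i)|\le C\Delta$. It then gives the formula, because the gradient of the final cost along the flow of $u$ is $-p_u(t_i)+O(\Delta)$ within distance $C\Delta$ of $x_u(t_i)$. ∎

## 5. Proof of Theorem 2.3

Fix a relaxed minimizer $\bar u$. Both bounds are proved near a typical time and then added up by a covering argument, in the spirit of the blow-up method [6].

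### 5.1. Regular times

Call $t_0\in\,]0,T[$ *regular* if it is a Lebesgue point of $\bar u$ and one of the following holds, where $c=\bar u(t_0)$ and $F=F(t_0)$:

- $c\in U$;
- $F$ is commutative, and $t_0$ is a density point of $A=\{t:F(t)=F\}$.

By (C), almost every time is regular.

Let $t_0$ be regular with $c\notin U$. Near $t_0$ we have $F(t)\subset F$. Hence $\bar u\in F$ a.e. there, and $c\in F$. For $a\in\mathcal T_F$, the function $p\cdot g_a(\bar x)$ vanishes on $A$. By commutativity its derivative near $t_0$ is the continuous function $p\cdot[f_c,g_a](\bar x)$. The latter therefore vanishes at the non-isolated points of $A$ near $t_0$, and it is differentiable at the Lebesgue point $t_0$. Consequently, for $a\in\mathcal T_F$,
$$p(t)\cdot[f_c,g_a](\bar x(t))=o(|t-t_0|),\qquad p(t_0)\cdot[f_c,[f_c,g_a]](\bar x(t_0))=0.\tag{5.1}$$

Below, $I$ is a closed interval centred at $t_0$. We write $o(|I|)$ for a quantity whose upper limit in absolute value as $N\to\infty$, divided by $|I|$, tends to zero with $|I|$. The rate will never depend on the values of the controls outside $I$.

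### 5.2. The upper bound

**Lemma 5.1.** *Let $t_0$ be regular and $\eta>0$. Let $\Gamma$ be a $c$-loop, with $\Gamma=0$ if $c\in U$. The following holds for every sufficiently short $I$. If $w_N\rightharpoonup\bar u$ and $w_N=\bar u$ on $I$, there are controls $w_N'\rightharpoonup\bar u$, equal to $w_N$ outside $I$, such that:*

- *for large $N$, $w_N'$ is $U$-valued on $I$, with at most $(\nu(\Gamma)+\eta)N|I|$ switchings there;*
- *$E(w_N')-E(w_N)=O(N^{-2})$;*
- *$\limsup N^2\big(\mathcal J(w_N')-\mathcal J(w_N)\big)\le(e_{t_0}(\Gamma)+\eta)|I|$.*

*Proof.* We may assume $\Gamma(0)=0$. Follow one period $[0,R_0]$ by its mirror image $-\Gamma(2R_0-s)$. This gives a loop of period $R=2R_0$ with $\langle\Gamma\rangle=0$, with the same $e_{t_0}$ and no larger $\nu$. Fix a large number $L$.

*Step 1: freezing the control.* The polytope $P$ coincides near $c$ with a cone. So we can write $\bar u=\theta_0c+\sum_{v\in U}\theta_vv$, with convex weights satisfying $1-\theta_0\le C|\bar u-c|$. Thus $\int_I(1-\theta_0)=o(|I|)$.

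Divide $I$ into $\lceil N|I|/L\rceil$ equal blocks and apply Lemma 4.3 on each. We obtain a step control with values in $U\cup\{c\}$ and at most $CN|I|/L$ pieces. By Lemma 4.4, $E$ and $\mathcal J$ change by $L^2N^{-2}o(|I|)$. If $c\in U$, this concludes the proof.

*Step 2: inserting the loop.* Fill each piece of length $l$ carrying the value $c$ with $\lceil Nl/R\rceil$ periods of $c+\dot\Gamma(\cdot/\varepsilon)$. The scale $\varepsilon$ satisfies $1-R/(Nl)\le N\varepsilon\le1$. The total number of switchings is at most $(\nu(\Gamma)+C/L)N|I|$. Summing over the pieces, we also get
$$N^2\sum l\,\varepsilon^2=|I|\,(1+O(1/L))+o(|I|).$$
By (5.1), the field $Z$ of Corollary 4.2 satisfies $-p(t_0)\cdot Z(\bar x(t_0))=e_{t_0}(\Gamma)$. Both steps preserve the integral of the control on each block, so all the controls involved converge weakly to $\bar u$. Corollary 4.2 and Lemma 4.4 now show that this step changes $E$ by $O(N^{-2})$, and changes $N^2\mathcal J$ by
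$$|I|\,\big(e_{t_0}(\Gamma)+O(1/L)\big)+o(|I|).$$
Choose first $L$ large and then $I$ short. ∎

**Corollary 5.2.** *If $t_0$ is regular and $c\notin U$, then $Q_{t_0}\ge0$ on $\mathcal T_c$. In particular $\kappa\ge0$ a.e.*

*Proof.* Lemma 5.1 with $w_N=\bar u$, followed by Lemma 3.3, gives $e_{t_0}(\Gamma)\ge0$ for every loop. For small non-zero $a\in\mathcal T_c$, adding the points $c\pm a$ to $U$ does not change the relaxed problem. Apply the inequality to a sawtooth in the direction $a$. ∎

**Proposition 5.3.** $\limsup N^2(V_N-V)\le K(\bar u)^3$.

*Proof.* Let $a>K=K(\bar u)$ and $\eta>0$. By rescaling, at each regular time there is a loop with
$$\nu(\Gamma)\le\kappa^{1/3}/a+\eta,\qquad e_t(\Gamma)\le a^2\kappa^{1/3}+\eta.$$
By the theorems of Lebesgue and Vitali, there are finitely many disjoint intervals $I_j$, centred at regular times $t_j$, to which Lemma 5.1 applies with these loops. They can be chosen to cover $[0,T]$ up to measure $\eta$ and to satisfy $\sum_j\kappa(t_j)^{1/3}|I_j|\le K+\eta$.

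Starting from $\bar u$, apply Lemma 5.1 on each $I_j$ in turn. Divide the complement into at most $\eta N+O(1)$ intervals of length at most $1/N$, and apply Lemma 4.3 on them, with letters in $U$. We obtain $U$-valued controls $u_N\rightharpoonup\bar u$ with at most $(K/a+C\eta)N$ switchings, such that
$$\varphi(E(u_N))=O(N^{-2}),\qquad\limsup N^2(\mathcal J(u_N)-V)\le a^2K+C\eta.$$
Here $C$ does not depend on $\eta$, so $K/a+C\eta<1$ for small $\eta$. Apply Lemma 3.3 to a subsequence realizing the upper limit in the statement. Then let $\eta\to0$ and $a\downarrow K$. ∎

### 5.3. The lower bound

Let $u_N\rightharpoonup\bar u$ be feasible $U$-valued controls with at most $N$ switchings, where $N$ may run along a subsequence. Assume that the measures in iii) converge to a measure $\mathfrak s$. Let $\nu(t)$ be the density of its absolutely continuous part, so that $\int\nu\le1$.

**Lemma 5.4.** *Let $t_0$ be regular, with $c\notin U$ and $\mathfrak s(I)/|I|\to\nu(t_0)$ as $|I|\to0$. Let $\eta>0$ and $\psi=\kappa(t_0)/(\nu(t_0)+\eta)^2$. There is $c_1>0$ such that the following holds for every sufficiently short $I$. If $w_N\rightharpoonup\bar u$ and $w_N=u_N$ on $I$, there are numbers $\mu_N\ge0$ and relaxed controls $w_N'\rightharpoonup\bar u$, equal to $w_N$ outside $I$, such that for large $N$*
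$$|E(w_N')-E(w_N)|\le C(\mu_N+N^{-2}),\qquad\mathcal J(w_N')\le\mathcal J(w_N)-c_1\mu_N-\frac{(\psi-\eta)|I|}{N^2}.$$

*Proof.* Put $F=F(t_0)$ and $Q=Q_{t_0}$, and fix $v_0\in U\cap F_c$. Let $\tau=2\beta^{-9}N^{-2}$, where $\beta>0$ will be chosen small, independently of $I$.

*Step 1: removing the non-maximizing values.* Let $\mu_N$ be the measure of $\{t\in I:u_N(t)\notin F\}$. Since $\bar u\in F$ on $I$, testing the weak convergence with a linear form exposing $F$ gives $\mu_N\to0$. Replace $u_N$ by $v_0$ on this set, and call the result $u_N^\circ$.

On $I$, the Hamiltonian at $v_0$ exceeds its values on $U\setminus F$ by a fixed margin. Integrate (3.1) along the segment joining the two controls. It follows that $\mathcal J$ decreases by at least $c_1\mu_N$, while $E$ changes by at most $C\mu_N$.

*Step 2: the heat flow.* On $I$, solve
$$\partial_rw=\partial_t^2w,\qquad \partial_tw|_{\partial I}=0,\qquad w|_{r=0}=u_N^\circ,$$
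leaving the control unchanged outside $I$. The Neumann heat kernel is a symmetric Markov kernel. Hence $w_r$ is $F$-valued on $I$, and $w_r\rightharpoonup\bar u$ as $N\to\infty$, uniformly for $0\le r\le\tau$. Set $w_N'=w_\tau$.

Let $q(t)$ be the linear form $a\mapsto p_{w_r}\cdot g_a(x_{w_r})$ on $\mathcal T_F$. Since $F$ is commutative, $q$ is of class $C^{1,1}$ on $I$, with
$$\dot q\cdot a=p_{w_r}\cdot[f_c,g_a],\qquad\ddot q\cdot a=p_{w_r}\cdot[f_c,[f_c,g_a]]+p_{w_r}\cdot[g_{w_r-c},[f_c,g_a]].$$
For $r>0$, formula (3.1) and two integrations by parts give
$$\frac d{dr}\mathcal J(w_r)=-\int_Iq\cdot\partial_t^2w_r=\Big[\dot q\cdot(w_r-c)\Big]_{\partial I}-\int_I\ddot q\cdot(w_r-c).$$
The same computation for the components of $E$ gives $|\frac d{dr}E(w_r)|\le C$, which proves the estimate on $E$.

By (5.1) and the uniform convergence of $(x_{w_r},p_{w_r})$, the boundary term is $o(|I|)$. So is the contribution of the first term of $\ddot q$. Thus
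$$\frac d{dr}\mathcal J(w_r)=-\int_IQ(w_r-c)\,dt+o(|I|).\tag{5.2}$$

Let $\tilde u$ be obtained from $u_N$ on $I$ by replacing all values outside $F_c$ with $v_0$. This adds no switching. Testing with a linear form exposing $F_c$, and recalling that $t_0$ is a Lebesgue point, we get
$$\|\tilde u-u^\circ_N\|_{L^1(I)}=o(|I|),\qquad\int_I(\tilde u-c)=o(|I|).\tag{5.3}$$
Let $\tilde w_r$ be the heat flow of $\tilde u$. The heat flow is an $L^1$ contraction, so (5.2) and (5.3) yield
$$\mathcal J(w_0)-\mathcal J(w_\tau)=D+\tau\,o(|I|),\qquad D:=\int_0^\tau\!\!\int_IQ(\tilde w_r-c)\,dt\,dr.\tag{5.4}$$
Now $\tilde w_r-c$ ranges in $\mathcal T_c$, where $Q\ge0$ by Corollary 5.2.

*Step 3: estimating the dissipation.* Expand $\tilde u-c=\sum_jb_j\phi_j$ in the orthonormal cosine basis of $I$, with frequencies $\omega_j$. Since $(1-e^{-x})/x\ge1/(1+x)$,
$$D\ge\sum_j\frac{\tau\,Q(b_j)}{1+2\tau\omega_j^2}=\int_I\Big(\tfrac12Q(y)+\tau Q(h)\Big)dt,$$
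where
$$h=\sum_j\frac{b_j\phi_j}{1+2\tau\omega_j^2},\qquad y(t)=\int_{\min I}^t(\tilde u-c-h).$$

Divide $I$ into equal windows $B$ of length $\ell=R/N$, with $\beta^{-4}\le R\le2\beta^{-4}$. Then $\ell^2/(2\tau)\le\beta$. On each window, $Y_B(t)=y(t)+\int_{\min B}^th$ is a $c$-path with derivative $\tilde u-c$. In the $L^2(B)$ seminorm defined by $Q$ we have $\|Y_B\|\le\|y\|+\ell\|h\|$. The Cauchy–Schwarz inequality therefore gives
$$\sum_B\int_B\tfrac12Q(Y_B)\le(1+\beta)D.$$

Apply Lemma 3.2 to the paths $NY_B(\cdot/N)$, with
$$\nu=\nu(t_0)+\eta/2,\qquad e=(1+\beta)N^2D/|I|,\qquad M=\nu+\psi.$$
For short $I$ and large $N$, the bound on the corners follows from the choice of $t_0$, and the bound on the displacement follows from (5.3). If $e\le\psi$ and $C\beta\le\eta/2$, the lemma gives $e\ge\psi-C\beta$. This inequality is trivial if $e>\psi$.

Hence $N^2D\ge(\psi-\eta/2)|I|$ for a suitable $\beta$, independent of $I$. With $\beta$ fixed, the error in (5.4) is at most $\eta|I|/(2N^2)$ when $I$ is short and $N$ is large. ∎

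**Proposition 5.5.** *With the convention $0/0=0$,*
$$\liminf N^2(J(u_N)-V)\ge\int_0^T\frac{\kappa}{\nu^2}\,dt.$$

*Proof.* Pass to a subsequence realizing the lower limit, and fix $\eta>0$. The function $\psi=\kappa/(\nu+\eta)^2$ is bounded and vanishes where $\bar u\in U$. By the theorems of Lebesgue and Vitali, there are finitely many disjoint intervals $I_j$ as in Lemma 5.4, centred at times $t_j$, with $\sum_j\psi(t_j)|I_j|\ge\int\psi-\eta$.

Starting from $u_N$, apply the lemma on each interval in turn. Since $\mathcal J(u_N)=J(u_N)$, we obtain $w_N\rightharpoonup\bar u$, $\mu_N\ge0$ and $c_1>0$ with
$$\mathcal J(w_N)\le J(u_N)-c_1\mu_N-N^{-2}\Big(\int\psi-(1+T)\eta\Big),\qquad|\varphi(E(w_N))|\le C(\mu_N+N^{-2}).$$
By Lemma 3.3, along a subsequence, $V\le\mathcal J(w_N)+c_1\mu_N+\eta N^{-2}$. So the lower limit is at least $\int\psi-(2+T)\eta$. Let $\eta\to0$ and use monotone convergence. ∎

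### 5.4. Conclusion

By Proposition 5.3, $V_N$ is finite for large $N$ and tends to $V$. Take $u_N$ as in ii). Every subsequence has a further subsequence along which $u_N\rightharpoonup\bar u$ and the switching measures converge. The limit $\bar u$ is feasible and has cost $V$. For every relaxed minimizer $\bar u'$, Hölder's inequality and Propositions 5.5 and 5.3 give, along this subsequence,
$$K(\bar u)^3\le\Big(\int\nu\Big)^2\int\frac\kappa{\nu^2}\le\int\frac\kappa{\nu^2}\le\liminf N^2(V_N-V)\le\limsup N^2(V_N-V)\le K(\bar u')^3.$$
Hence $\bar u$ minimizes $K$, and the choice $\bar u'=\bar u$ turns all these inequalities into equalities. This proves i) and ii).

If $K_*>0$, equality forces $\int\nu=1$, so $\mathfrak s$ has no singular part. Equality in Hölder's inequality then gives $\nu=\kappa^{1/3}/K_*$, which is iii). ∎

## 6. Proof of Theorem 2.6

### 6.1. Expansion of the cost

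Let $u$ be $F$-valued, and set $v=u-\bar u$, $y=\int_0^tv$, $\xi=(y,\frac12y\wedge v)$ and $b=y(T)$. Let $W(t,x)$ be the final cost obtained by starting from $x$ at time $t$ and using $\bar u$. Then $D_xW(t,\bar x(t))=-p(t)$.

Write $x_u=e^{g_y}z$. By Lemma 4.1, $z-\bar x=\zeta+O(\|y\|_{L^2}^2)$ uniformly, where
$$\dot\zeta=Df_{\bar u}(\bar x)\zeta+X_t^\xi(\bar x),\qquad\zeta(0)=0,\qquad|\zeta|\le C\|y\|_{L^1}.$$
For $a\in\mathcal T$ we have $p\cdot g_a=0$, and by differentiation $p\cdot[f_{\bar u},g_a]=0$. Integrate $\frac d{dt}W(t,z(t))$ using Lemma 4.1, and expand $\Psi(e^{g_b}z(T))$. This gives
$$J(u)-V=-\tfrac12\int p\cdot[g_y,g_v]\,dt+\Omega(\xi,b)+\int\mathcal L_t(y,v)\,dt+O\Big(\|y\|_\infty\big(\|y\|_{L^2}^2+|b|^2\big)\Big),\tag{6.1}$$
where, with all derivatives evaluated along $\bar x$,
$$\Omega(\xi,b)=\int_0^TD_x(X_t^\xi W)\,\zeta\,dt+D(g_b\Psi)\,\zeta(T)+\tfrac12\,g_bg_b\Psi.$$

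Test (6.1) with $y=\varepsilon\chi(t)\big(a\cos(t/\varepsilon)\pm a'\sin(t/\varepsilon)\big)$, where $\chi$ is small, smooth and compactly supported. The first term is $\mp\frac\varepsilon2\int\chi^2\,p\cdot[g_a,g_{a'}]$, and the others are $O(\varepsilon^2)$. Optimality gives the Goh condition $p\cdot[g_a,g_{a'}]=0$ for $a,a'\in\mathcal T$.

So the first term of (6.1) vanishes. The same expansion, applied to $z_\varepsilon$, shows that the last formula agrees with the definition of $\Omega$ in Section 2. The formula also shows that $\Omega$ is continuous when $b$ converges and $\xi$ converges either strongly in $L^1$ or weakly in $L^2$.

### 6.2. The upper bound

Let $t_0\in I\subset[0,T]$, with $I$ a short interval. Set $c=\bar u(t_0)$ and $\omega=|I|+\sup_I|\bar u-c|$. Let $\Gamma$ be a $c$-loop, which we may take with $\Gamma(0)=0$.

Divide $I$ into equal blocks of length asymptotic to $\omega^{-1/2}/N$. The mean of $\bar u$ on a block has the form $(1-C\omega)c+C\omega c'$ with $c'\in F$. It can therefore be reproduced by using $c$ on a fraction $1-C\omega$ of the block and at most $k$ values in $U\cap F$ on the rest.

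Let $\sigma(t)$ be the time spent in the first parts of the blocks up to $t$. On these parts replace $c$ by $c+\dot\Gamma(N'\sigma(t))$, where $N'/N\to1$ is chosen so that a whole number of periods is run. The primitive $y$ of $u-\bar u$ on $I$ then vanishes at both ends, and
$$Ny=\Gamma(N'\sigma)+O(\omega^{1/2})+o(1).$$
Thus, up to errors that vanish with $|I|$, the weak limits on $I$ of $(Ny,\frac12Ny\wedge v)$ and $\mathcal L_t(Ny,v)$ are $\langle(\Gamma,\frac12\Gamma\wedge\dot\Gamma)\rangle$ and $e_{t_0}(\Gamma)$. For large $N$ the number of switchings is at most $(\nu(\Gamma)+C\omega^{1/2})N|I|$.

First use this construction on $I$ alone, keeping $\bar u$ elsewhere. The contribution of $\Omega$ to $N^2(J-V)$ is $O(|I|^2)$. Optimality and (6.1) therefore imply
$$e_{t_0}(\Gamma)\ge0\qquad\text{for every }t_0\in[0,T]\text{ and every }\bar u(t_0)\text{-loop }\Gamma.\tag{6.2}$$

Now let $(\xi,\nu,e,b)$ be admissible in (2.2). Such data exist: take loops through the origin with at most $k$ pieces and period $kT$. Given $\eta>0$, the theorems of Lebesgue and Vitali provide finitely many disjoint intervals in $]0,T[$, covering all but measure $\eta$, and a loop for each of them. We choose these so that the construction above reproduces $(\xi,e)$ within $\eta$ in $L^1$ on their union, with at most $(1+\eta)N$ switchings.

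On the complement, reproduce the integral of $\bar u$ on blocks of length at most $1/N$, using $k$ pieces in each. There $Ny$ stays bounded, and at most $C\eta N$ switchings are needed. On a final interval of length $O(1/N)$, arrange in the same way that $Ny(T)=b$.

By (6.1), the resulting controls have at most $(1+C\eta)N$ switchings, and every limit point of $N^2(J-V)$ tends to $\Omega(\xi,b)+\int e$ as $\eta\to0$. Replacing $N$ with $\lfloor N/(1+C\eta)\rfloor$, we conclude that
$$\limsup N^2(V_N-V)\le\Omega(\xi,b)+\int_0^Te\,dt.\tag{6.3}$$

### 6.3. The lower bound

Take $u_N$ with at most $N$ switchings and $J(u_N)=V_N+o(N^{-2})$, along a subsequence realizing $\liminf N^2(V_N-V)$. By uniqueness, $u_N\rightharpoonup\bar u$. Step 1 in the proof of Lemma 5.4, applied on $[0,T]$, makes $u_N$ $F$-valued without increasing the cost or the number of switchings.

By (2.1) and (6.3), $Y_N=Ny_N$ is bounded in $L^2$, and $Y_N(T)$ is bounded. Along a further subsequence:

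- $(Y_N,\frac12Y_N\wedge v_N)$ converges weakly in $L^2$ to some $\xi$, and $Y_N(T)\to b$;
- the measures $\mathcal L_t(Y_N,v_N)dt$ and $(1+|Y_N|^2)dt$ converge to $\mathfrak e$ and $\mathfrak m$, with $|\mathfrak e|\le C\mathfrak m$;
- the normalized switching measures converge to $\mathfrak s$.

By (6.1),
$$\liminf N^2(V_N-V)=\Omega(\xi,b)+\mathfrak e([0,T]).\tag{6.4}$$

Fix $t_0\in[0,T]$, and let $I=[t_0-\delta,t_0+\delta]\cap[0,T]$, with $c$ and $\omega$ as before. For a.e. small $\delta$, the points $t_0\pm\delta$ are not atoms of these measures. By Fatou's lemma we may also assume that $Y_N$ is bounded at both ends of $I$, along a subsequence.

Consider the path $Y(s)=Y_N(s/N)$, $s\in NI$, whose velocity is $u_N-\bar u$. We turn it into a $c$-loop. Use the velocity $u_N-c$ instead. After each window of length $\omega^{-1/3}$, insert a connection cancelling the accumulated discrepancy, which is at most $\omega^{2/3}$. Finally, close the path by a connection of bounded size.

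On an inserted connection, the path has norm at most $|Y(s)|+C\omega^{-1/3}$ for every $s$ in the preceding window. The connection lasts at most $C\omega^{2/3}$. Its contribution to each relevant integral is therefore at most $C\omega^{1/3}$ times the integral of $1+|Y|^2$ over that window. The same bound covers the change of the path on the window itself, and the replacement of $\mathcal L_t$ by $\mathcal L_{t_0}$.

The resulting loop $\Gamma$ has period $N|I|(1+O(\omega))+O(1)$. Over one period, and up to errors $C\omega^{1/3}\mathfrak m(I)+o(1)$, it satisfies
$$\frac1N\int(\Gamma,\tfrac12\Gamma\wedge\dot\Gamma)=\int_I\xi,\qquad\frac1N\int\mathcal L_{t_0}(\Gamma,\dot\Gamma)=\mathfrak e(I),\qquad\frac{\#\text{corners}}N\le\mathfrak s(I).$$

By (6.2), $\mathfrak e(I)\ge-C\omega^{1/3}\mathfrak m(I)$. Differentiating with respect to $\mathfrak m$, we find $\mathfrak e\ge0$.

Let $e$ and $\nu$ be the densities of the absolutely continuous parts of $\mathfrak e$ and $\mathfrak s$. Divide the three relations by $|I|$ and let $\delta\to0$. We obtain $(\xi,\nu,e)(t_0)\in\mathcal C_{t_0}$ for a.e. $t_0$. Since also $\int\nu\le1$, these data are admissible in (2.2). Finally $\mathfrak e([0,T])\ge\int e$, so (6.3) and (6.4) prove (2.2) and show that the minimum is attained. ∎

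**Remark 6.1 (Cases not covered).** The two theorems leave open the case of several multipliers, and that of a minimizer joining a non-commutative singular arc to other arcs. In the latter case we expect (2.2) to persist under non-degeneracy assumptions, with junction terms added to $\Omega$, but we have not proved this.
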